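# Meek Separators via the Helly Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A Meek separator is a set of interventions after which no connected component of unoriented edges contains more than half of the vertices of a causal graph. Shiragur, Zhang and Uhler showed that a Meek separator with at most two vertices can be found using $O(\log\omega)$ atomic interventions in expectation, where $\omega$ is the clique number. We give a short proof of this theorem.

A single clique meets every component that is too large. Each intervention in this clique confines the large component to an interval of the clique's causal order. Random interventions quickly make the intersection of these intervals empty, and by the Helly property two of them are then already disjoint. Correctness uses only one structural result on causal graphs: interventional essential graphs are chain graphs with chordal components.

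## 1 Introduction

Causal relations among variables are commonly modeled by a directed acyclic graph (DAG). In general, observations determine this graph only up to Markov equivalence [VP90, AMP97], and the remaining edges have to be oriented by interventions [HB12]. Each intervention is an experiment, so one wants to use few of them. Several adaptive algorithms do this by breaking the unoriented part of the graph into smaller pieces and recursing [SMG+20, CSB22].

**Meek Separators.** One way to break up the graph is to intervene on every vertex of a balanced clique separator. This can be too expensive when only part of the graph is of interest, as in subset search [CS23] and causal mean matching [ZSU21]. Shiragur, Zhang and Uhler [SZU23] proved that two vertices of the clique always suffice, and that a randomized search finds them with logarithmically many interventions. This is their main theorem, and their guarantees for both problems follow from it.

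**Contributions.** We give a simpler proof of that theorem, for arbitrary DAGs and with all of its guarantees.

- The existence of a separator of size two becomes an instance of the Helly property of intervals.
- The search becomes a loop that intersects these intervals. Neither the algorithm nor its analysis involves descendant sets or a reduction to DAGs without v-structures.

**Organization.** Section 2 collects the background. Section 3 states the results and compares the two proofs. Section 4 contains the whole proof of the main theorem. For completeness, Sections 5 and 6 derive the two applications.

## 2 Preliminaries and Related Work

### 2.1 Basic Graph Definitions

A partially oriented graph has undirected edges and oriented edges, called *arcs*. A cycle is *directed* if it contains an arc and can be traversed with all its arcs pointing forward. A *chain graph* has no directed cycle. Its *chain components* are the vertex sets of the connected components that remain when all arcs are deleted.

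We write $\mathcal G[H]$ for the subgraph induced by $H$, and $\omega(\mathcal G)$ for the largest size of a clique. An undirected graph is *chordal* if it has no induced cycle of length four or more.

**Fact 1 (Clique trees [Gav74, BP93]).** *A chordal graph on $n$ vertices has at most $n$ maximal cliques, and they can be listed in polynomial time. They are the nodes of a tree in which, for each vertex $v$, the cliques containing $v$ form a subtree.*

For a disconnected graph, the trees of the components are joined arbitrarily. The next lemma is classical.

**Lemma 1 (Helly property).** *Consider a finite family of subtrees of a tree. If every two members, not necessarily distinct, intersect, then some node belongs to all members. In particular, this holds for intervals of a finite linear order.*

*Proof.* Root the tree, and choose a member whose top node $t$ is deepest. Any other member meets this one, so it contains a node at or below $t$. Its own top node is no deeper than $t$, so the path between these two of its nodes passes through $t$. ∎

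### 2.2 Essential Graphs and Interventions

Let $\mathcal G=(V,E)$ be an unknown DAG on $n$ vertices. Its *Markov equivalence class* consists of the DAGs with the same adjacencies and the same v-structures, that is, induced subgraphs $a\to b\leftarrow c$ [VP90].

We use the noiseless model of [SZU23]. An *atomic intervention* on $u$ reveals the orientation of every edge at $u$. We identify a set of atomic interventions with a subset $\mathcal I\subseteq V$.

Consider the DAGs that are Markov equivalent to $\mathcal G$ and agree with it on all edges incident to $\mathcal I$. The *$\mathcal I$-essential graph* $\mathcal E_{\mathcal I}(\mathcal G)$ keeps the arcs common to all these DAGs and leaves the other edges undirected. We write $\mathcal E(\mathcal G)$ when $\mathcal I=\varnothing$, and $\mathcal E_u(\mathcal G)$ when $\mathcal I=\{u\}$.

Three properties are immediate from the definition.

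- **(a)** Every arc of $\mathcal E_{\mathcal I}(\mathcal G)$ is an arc of $\mathcal G$.
- **(b)** Every $u\in\mathcal I$ forms a chain component of $\mathcal E_{\mathcal I}(\mathcal G)$ by itself.
- **(c)** If $\mathcal I\subseteq\mathcal J$, every undirected edge of $\mathcal E_{\mathcal J}(\mathcal G)$ is undirected in $\mathcal E_{\mathcal I}(\mathcal G)$. So each chain component of the former lies inside one of the latter.

We also use the following standard fact, which is part of the setting of [SZU23] as well. Its second sentence matters only for the running time.

**Fact 2 ([HB12, Proposition 15], [Mee95]).** *Every $\mathcal E_{\mathcal I}(\mathcal G)$ is a chain graph whose chain components induce chordal graphs. It can be computed in polynomial time by adding the revealed arcs to $\mathcal E(\mathcal G)$ and closing under the Meek rules.*

## 3 Results

**Definition 1 ([SZU23]).** A set $\mathcal J\subseteq V$ is a *$1/2$-Meek separator* of $\mathcal G$ if every chain component of $\mathcal E_{\mathcal J}(\mathcal G)$ has at most $n/2$ vertices.

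No such set exists when $n=1$, so we assume $n\ge2$. Expectations are over the algorithm's random choices, with $\mathcal G$ fixed.

**Theorem 1 (Meek separator [SZU23]).** *Let $\mathcal G$ be any DAG. Given $\mathcal E(\mathcal G)$, Algorithm 1 runs in polynomial time and adaptively performs a set $\mathcal I$ of atomic interventions with*
$$\mathbb E|\mathcal I|=O(\log\omega(\mathcal G)).$$
*It always returns a $1/2$-Meek separator $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\le2$.*

The only earlier proof we know is the one in [SZU23]. It looks for the place along a clique separator where the number of non-descendants passes $n/2$, in five steps.

1. It reduces to DAGs without v-structures, using [CS23, Theorem 7].
2. It shows that intervening on a vertex separates its descendants from its non-descendants. This uses the characterization of the interventions that orient a given edge [CS23, Theorem 10].
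3. It shows that the number of non-descendants is monotone along the clique, and is at most $n/2$ at the first vertex.
4. It checks by cases that the threshold vertex, together with its successor if there is one, is a separator.
5. It uses a shortest-path argument with the Meek rules to tell on which side of the threshold a vertex lies.

Lemmas 3 and 4 below, each a few lines long, replace all five steps.

We keep from [SZU23] the plan of choosing random pivots inside a clique separator. Such separators are due to [GRE84] and were used for adaptive interventions in [CSB22]; see also [CSU24], which deals with large chain components in an off-target model. We prove the version we need (Lemma 2) by the standard argument for brambles [ST93]. Lemma 3 is related to the observation in [CS23] that no triangle of an interventional essential graph has exactly one arc. The count of interventions is the usual analysis of Hoare's selection algorithm [Hoa61].

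The next two results are also from [SZU23]. In their bounds, logarithms are read as at least $1$.

**Subset Search.** For target edges $T\subseteq E$, let $\nu_1(\mathcal G,T)$ be the least size of a set $\mathcal J$ such that every edge of $T$ is oriented in $\mathcal E_{\mathcal J}(\mathcal G)$.

**Corollary 1.** *Given $\mathcal E(\mathcal G)$ and $T$, one can orient $T$ in polynomial time with $O(\log n\cdot\log\omega(\mathcal G))\cdot\nu_1(\mathcal G,T)$ expected interventions. For $T=E$, the bound improves to $O(\log n)\cdot\nu_1(\mathcal G,E)$.*

**Causal Matching.** A *shift* $a\in\mathbb R^V$ translates the conditional distribution of each variable $v$, given its parents, by $a_v$. For every desired mean $\mu^*$, exactly one shift $a^*$ attains it [ZSU21, Lemma 1]. Let $\mathcal I^*$ be the support of $a^*$.

**Corollary 2.** *Given $\mathcal E(\mathcal G)$ and a nonempty $W\subseteq V$, one can find a vertex of $W$ with no proper ancestor in $W$ using $O(\log n\cdot\log\omega(\mathcal G))$ expected interventions. Given $\mathcal E(\mathcal G)$, the observational mean and $\mu^*$, one can find $a^*$ using $O(\log n\cdot\log\omega(\mathcal G))\cdot|\mathcal I^*|$ expected interventions. Both algorithms run in polynomial time.*

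## 4 Algorithm for Meek Separator

Call a set of vertices *large* if it has more than $n/2$ elements. Any two large sets intersect. In particular, a chain graph on $V$ has at most one large chain component.

### 4.1 Existence of Size-2 Meek Separator

**Lemma 2 (Central clique).** *From $\mathcal E(\mathcal G)$ one can compute in polynomial time a nonempty clique $K$ that meets every large chain component of every $\mathcal E_{\mathcal I}(\mathcal G)$.*

*Proof.* Let $U$ be $\mathcal E(\mathcal G)$ with its arcs deleted. It is chordal by Fact 2. By (c), it suffices for $K$ to meet every large set that is connected in $U$.

Take a clique tree of $U$. The maximal cliques meeting a connected set $X$ form a subtree, because each vertex of $X$ contributes a subtree and adjacent vertices share a maximal clique. Two large connected sets share a vertex, so their subtrees intersect. By Lemma 1, some maximal clique meets all large connected sets.

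To find one, try each maximal clique $K$ until $U-K$ has no large component. ∎

Fix this $K$, and write $a<b$ for $a,b\in K$ when $a\to b$ in $\mathcal G$. Since $K$ is a clique and $\mathcal G$ is acyclic, this is a linear order. It is used only in the analysis. For $u\in K$, define
$$L(u)=\{v\in K:\ v\text{ lies in a large chain component of }\mathcal E_u(\mathcal G)\}.$$

**Lemma 3 (Intervals).** *The set $L(u)$ is an interval of $K$, possibly empty, and $u\notin L(u)$.*

*Proof.* By (b), the component of $u$ is $\{u\}$, which is not large.

Now let $a<w<b$ with $a,b\in L(u)$. Then $a$ and $b$ are joined by an undirected path inside the large component. If $w$ were outside that component, the edges $aw$ and $wb$ would both be arcs. By (a) they would be oriented $a\to w\to b$, and so would form a directed cycle with the path. This contradicts Fact 2. ∎

**Lemma 4 (Two vertices suffice).** *Let $\mathcal I\subseteq K$ be nonempty with $\bigcap_{u\in\mathcal I}L(u)=\varnothing$. Then there are $u,x\in\mathcal I$, possibly equal, with $L(u)\cap L(x)=\varnothing$. For every such pair, $\{u,x\}$ is a $1/2$-Meek separator.*

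*Proof.* The pair exists by Lemmas 1 and 3. Suppose that $\mathcal E_{\{u,x\}}(\mathcal G)$ has a large chain component $C$. By (c), $C$ lies inside a large component of $\mathcal E_u(\mathcal G)$ and inside a large component of $\mathcal E_x(\mathcal G)$. Hence $C\cap K\subseteq L(u)\cap L(x)=\varnothing$, contradicting Lemma 2. ∎

Since $u\notin L(u)$ for all $u\in K$, the lemma applies to $\mathcal I=K$. So a Meek separator of size at most two exists.

### 4.2 Binary Search Algorithm

It remains to reach an empty intersection with few interventions.

> **Algorithm 1.** *Input:* $\mathcal E(\mathcal G)$. *Output:* a $1/2$-Meek separator.
>
> 1. If $\mathcal E(\mathcal G)$ has no large chain component, return $\varnothing$.
> 2. Compute $K$ by Lemma 2. Set $S\leftarrow K$ and $\mathcal I\leftarrow\varnothing$.
> 3. While $S\ne\varnothing$:
>    - Draw $u$ uniformly from $S$, intervene on it, and add it to $\mathcal I$.
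>    - Compute $L(u)$ from $\mathcal E(\mathcal G)$ and the outcome of this one intervention.
>    - Set $S\leftarrow S\cap L(u)$.
> 4. Return $\{u,x\}$ for any $u,x\in\mathcal I$ with $L(u)\cap L(x)=\varnothing$.

*Proof of Theorem 1.* If the algorithm stops at line 1, it is correct and makes no intervention. This covers the case $\omega(\mathcal G)=1$. Assume from now on that it continues, so that $\omega=\omega(\mathcal G)\ge2$.

*Correctness.* Each iteration removes $u$ from $S$, so there are at most $|K|$ iterations. Each takes polynomial time by Fact 2. When the loop ends, $\bigcap_{u\in\mathcal I}L(u)=S=\varnothing$. By Lemma 4, checking all pairs in line 4 yields a $1/2$-Meek separator.

*Number of interventions.* Suppose that $|S|=s$ and that $u$ is the $i$-th smallest element of $S$. By Lemma 3, $L(u)$ lies entirely on one side of $u$, so at most $\max(i-1,s-i)$ elements survive. Since $i$ is uniform, the expected number of survivors is at most
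$$\frac1s\sum_{i=1}^{s}\max(i-1,\,s-i)=\frac{s-1}{2}+\frac{\lfloor s^2/4\rfloor}{s}\le\frac{3s}{4}.$$

Let $S_t$ be the set $S$ after $t$ iterations, with $S_t=\varnothing$ once the loop has ended. Then $\mathbb E|S_t|\le(3/4)^t\omega$. Markov's inequality gives
$$\mathbb E|\mathcal I|=\sum_{t\ge0}\Pr[S_t\ne\varnothing]\le\sum_{t\ge0}\min\{1,(3/4)^t\omega\}\le\lceil\log_{4/3}\omega\rceil+4.\qquad∎$$

## 5 Algorithm for Subset Search

This section and the next follow the reductions of [SZU23], and we claim no novelty for them. They use two more published results, neither of which was needed for Theorem 1.

**Fact 3 ([HB14, Lemma 1], extended to several interventions in [CSB22]).** *If $H$ is a chain component of $\mathcal E_{\mathcal I}(\mathcal G)$, then $\mathcal E_{\mathcal I\cup\mathcal J}(\mathcal G)[H]=\mathcal E_{\mathcal J\cap H}(\mathcal G[H])$ for every $\mathcal J\subseteq V$.*

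**Fact 4 ([SMG+20]).** *If the essential graph of a DAG $\mathcal D$ is undirected and connected, then every set of atomic interventions that fully orients it has size at least $\lfloor\omega(\mathcal D)/2\rfloor$.*

To *split* a current chain component $H$ with $|H|\ge2$, we run Algorithm 1 on $\mathcal G[H]$. By Fact 3, the required input is the current undirected graph on $H$. By the same fact, the split breaks $H$ into components of size at most $|H|/2$ and leaves the other components unchanged. Its expected cost is $O(\log\omega(\mathcal G[H]))$.

*Proof of Corollary 1.* Call a chain component *active* if it contains both ends of an edge of $T$. In each round, split all active components. Their maximum size at least halves, so after at most $\log_2 n$ rounds none remains and $T$ is oriented.

Let $\mathcal J$ be a set of size $\nu_1(\mathcal G,T)$ that orients $T$. Condition on the state at the start of a round, and let $H$ be active. By (c) and Fact 3, $\mathcal J\cap H$ orients the target edges of $\mathcal G[H]$, so $\mathcal J\cap H\neq\varnothing$. There are therefore at most $|\mathcal J|$ active components, and the round has expected cost $O(\log\omega(\mathcal G))\cdot|\mathcal J|$.

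If $T=E$, Fact 4 gives $|\mathcal J\cap H|\ge\lfloor\omega(\mathcal G[H])/2\rfloor$. Splitting $H$ then has expected cost $O(|\mathcal J\cap H|)$, so the round has expected cost $O(|\mathcal J|)$. Summing over rounds gives both bounds. ∎

## 6 Algorithm for Causal Mean Matching

*Proof of Corollary 2.* *Source finding.* Since a chain graph has no directed cycle, its components can be listed so that all arcs point from earlier components to later ones. Take such a list for $\mathcal E(\mathcal G)$, and let $H$ be the first component meeting $W$.

If $H=\{s\}$, return $s$: all its proper ancestors lie in earlier components. Otherwise split $H$, list its pieces in the same manner, put them in place of $H$, and repeat. The first component meeting $W$ is now one of these pieces, so there are at most $\log_2 n$ splits.

*Mean matching.* Start with $a=0$. Let $D\subseteq\mathcal I^*$ be the unknown set of coordinates where $a$ differs from $a^*$. Let $W$ be the observed set of vertices whose mean under $a$ differs from $\mu^*$.

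If $w\in D$ has no proper ancestor in $D$, its parents have the same joint distribution under $a$ and $a^*$. Hence
$$\mu^*_w-\mathbb E_a[w]=a^*_w-a_w\ne0,\tag{1}$$
and $w\in W$. In particular, $W=\varnothing$ implies $a=a^*$.

If $W\ne\varnothing$, find $s\in W$ with no proper ancestor in $W$. Some vertex of $D$ is $s$ or an ancestor of $s$, since otherwise $s$ would have the same distribution under $a$ and $a^*$. A topologically first such vertex satisfies (1), so it lies in $W$ and must equal $s$.

Thus (1) determines $a^*_s$. Set $a_s=a^*_s$, apply the new shift to observe the means, and repeat. Each round removes one vertex from $D$. So there are $|\mathcal I^*|$ rounds, each using one source search and one further experiment. ∎

## 7 Discussion

The proof applies the Helly property twice. On the clique tree, it gives a clique that meets every large component. On the causal order of that clique, it reduces the interventions performed to two. The link between the two applications is the absence of directed cycles, which makes a chain component meet a clique in an interval.

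**Limitations and Future Work.** The model and the asymptotic bounds are those of [SZU23]. In particular, the essential graph is given and interventions reveal orientations without error. It would be interesting to know whether the interval formulation also gives a simple search when orientations are estimated from finite samples.
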